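# Overlapping Features Make Local Tempered Samplers Slow in Sparse Latent Feature Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference under the Indian buffet process (IBP) relies on local Markov chains, often combined with tempering of the likelihood. We study these samplers in the linear-Gaussian model with known variances, at the sample sizes for which Li et al. (2019) proved posterior contraction. Suppose that each of $p$ objects has a bounded number of features, and that each feature has at most $s$ objects, of which at least $w$ have no other feature. Let $w\to\infty$, and let $p/s$ exceed a fixed power of $2s/w$. If two features share $w$ objects, then parallel tempering with entrywise updates has worst-case mixing time at least $(p/s)^{cw}$. This holds for every temperature ladder, even if the hot chains are sampled exactly. For identifiable, well-conditioned matrices with nested features, the bound extends to updates of $cw$ whole rows.

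We also find the exact order of the exponent when the number of features is bounded, $s=O(\log p)$ diverges, and each feature has order $s$ objects of its own. From the empty matrix, the best entrywise simulated tempering sampler then needs $p^{\Theta(\bar w+\log s)}$ steps, where $\bar w$ is the largest overlap. The posterior itself is easy to sample. When each feature has a diverging number of objects of its own, one untempered Gibbs sweep in a suitable order yields a Metropolis–Hastings sampler with bounded mixing time.

## 1 Introduction

A latent feature model explains data on $p$ objects through a binary matrix $Z$, whose columns are features. It differs from a clustering model in that features may overlap. The IBP (Griffiths and Ghahramani, 2011) is the standard prior for $Z$. Chen et al. (2016) gave the first posterior contraction rates under this prior. Li et al. (2019) showed that, for sparse matrices, a sample size slightly larger than $p$ can suffice.

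These guarantees concern the exact posterior, whereas a user sees the output of a Markov chain. To escape local modes, Li et al. run the collapsed Gibbs sampler at several temperatures and exchange the states (Geyer, 1991). We ask whether this strategy delivers the posterior in the regime where their theorem applies.

Slow mixing of IBP samplers is well documented empirically. It has motivated split–merge moves (Meeds et al., 2007; Fox et al., 2014) and updates of whole rows (Bouchard-Côté and Roth, 2021). We know of no earlier bounds on the mixing time of tempering for this posterior. The closest theory is that of Bhatnagar and Randall (2016), who proved that a first-order phase transition defeats every temperature schedule in the mean-field Potts model. Woodard et al. (2009) gave general conditions for such failure, and Rudzis (2026) gives spectral gap bounds in the positive direction.

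Bottlenecks have also been found for planted cliques (Jerrum, 1992; Chen et al., 2023) and for several Bayesian posteriors (Mossel and Vigoda, 2006; Woodard and Rosenthal, 2013; Bandeira et al., 2023). In variable selection, Yang et al. (2016) showed that concentration need not imply rapid mixing, and gave conditions under which both hold. Our passage from a bottleneck to a hitting time is the usual one in this literature. The new work is to locate the bottleneck among binary matrices with arbitrarily many columns.

We prove three results, all with known variances and boundedly many features per object.

1. Consider any sparse, identifiable and well-conditioned true matrix, with any number of features. A single large overlap makes every likelihood-tempered sampler with entrywise updates slow, at a rate exponential in the overlap. If two features are nested, updating many rows at once does not help (Theorem 1).
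2. For boundedly many features of at most logarithmic size, each with a fixed proportion of objects of its own, we give matching upper and lower exponents for simulated tempering from the empty matrix (Theorem 2).
3. If each feature has many objects of its own, restarting the untempered sampler gives an exact sampler with bounded mixing time (Theorem 3).

For parallel tempering, the lower bound concerns the worst initial state and the transport of states in equilibrium. It does not exclude a fortunate initialization of the cold chain.

Section 2 describes the model and the samplers. Section 3 states the bounds for tempering, and Section 4 gives the restart sampler. Examples and a discussion follow in Sections 5 and 6. The supplement contains the proofs.

## 2 Notation and Probability Framework

### 2.1 Notation

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. A feature matrix is a finite multiset of nonzero columns in $\{0,1\}^p$, and $\emptyset$ is the empty matrix. Two matrices *agree outside* a set of rows if they coincide once those rows, and then all zero columns, are deleted. An object is *pure* for a feature if it has that feature and no other.

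All quantities may depend on $n$, and limits are as $n\to\infty$. Positive constants $c$ and $C$ depend only on the quantities that the statement in question holds fixed.

### 2.2 Latent Feature Model and Prior

The observations $x_1,\dots,x_n\in\mathbb R^p$ are independent copies of $Za+e$, where $a$ and $e$ are independent standard Gaussian vectors. Their covariance is $\Sigma_Z=I+ZZ^T$. Let $L(Z)$ be the likelihood and $\hat\Sigma=n^{-1}\sum_i x_ix_i^T$.

The true matrix $Z^*$ has $K\ge1$ columns, of sizes $m_1,\dots,m_K$. Object $j$ has $q_j$ true features. Put $\Sigma^*=\Sigma_{Z^*}$ and $\Lambda=\|\Sigma^*\|$.

The prior $\Pi$ is the IBP mixture of Li et al. (2019). Given $\alpha\sim\mathrm{Gamma}(1,1)$, the multiplicities of the possible columns are independent Poisson variables. A column with $m$ ones has mean multiplicity $\alpha\nu_m$, where $\nu_m=1/\{m\binom pm\}\ge p^{-m}$. Hence a matrix with $K'$ columns, of sizes $m'_k$ and multiplicities $K_z$, has probability

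$$
\Pi(Z)=\frac{K'!}{\prod_zK_z!}\,(H_p+1)^{-K'-1}\prod_{k=1}^{K'}\nu_{m'_k},\qquad H_p=\sum_{j\le p}\frac1j. \tag{1}
$$

The posterior is denoted by $\pi$.

### 2.3 Tempered Samplers

A *ladder* is a list of distributions

$$
\pi_i(Z)\propto\Pi(Z)f_i(L(Z)),\qquad i=1,\dots,N,
$$

where each $f_i$ is positive and nondecreasing, and $\pi_1=\pi$. The usual choice $f_i(x)=x^{1/T_i}$ has temperature $T_i\in[1,\infty]$.

**Definition 1 (Local moves).** An *entrywise move* changes at most two entries of $Z$, padded with zero columns if necessary. It may also create or delete any number of columns possessed by one given object alone. A *$k$-row move* leads to any matrix that agrees with $Z$ outside at most $k$ rows.

The elementary updates of the collapsed Gibbs sampler are entrywise. Every entrywise move is a 3-row move.

*Parallel tempering* keeps one state for each $\pi_i$. A step either updates one chain by a kernel that preserves its target, or permutes the states while preserving the product of the targets. The schedule of steps does not depend on the states. The *mixing time* $\tau$ is the least $t$ at which, from every initial state, the law of chain 1 is within $1/4$ of $\pi$ in total variation.

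A *passage* occurs when a state, followed through updates and swaps, leaves chain $N$ and reaches chain 1 before returning. The frequency of such journeys is a standard measure of performance (Syed et al., 2022).

*Simulated tempering* (Marinari and Parisi, 1992) keeps one pair $(i,Z)$, with stationary law $\omega_i\pi_i(Z)$ for some level probabilities $\omega_i$. Each step preserves this law and updates either $i$ or $Z$.

Ladders and kernels may depend on the data. States may carry auxiliary variables such as $\alpha$; for simulated tempering these start from their conditional law. We require exact invariance, so approximations such as a cap on the number of new columns are understood to carry a Metropolis correction.

## 3 Mixing Time under the Sparsity Condition

We use the following conditions.

**(C1) Sparsity and sample size.** Every $m_k\le s$, every $q_j\le q$ for a fixed $q$, $p\to\infty$, and
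$$
\epsilon_n:=\Lambda\sqrt{(p+sK\log p)/n}\to0 .
$$

**(C2) Identifiability.** No other feature matrix $Z$ satisfies $ZZ^T=Z^*Z^{*T}$.

**(C3) Conditioning.** $Z^{*T}Z^*\succeq wI$ with $w\to\infty$, and $p/s\ge(2s/w)^{C_0}$. Here $C_0\ge2$ is a sufficiently large constant depending only on $q$.

The requirement $\epsilon_n\to0$ is equivalent to that of Theorem 1 in Li et al. (2019). If every feature has at least $w$ pure objects, a familiar assumption in overlapping clustering (Bing et al., 2020), then (C2) holds and $Z^{*T}Z^*\succeq wI$. See Section 5. The last inequality in (C3) holds eventually if $w\asymp s=o(p)$ or if $s=p^{o(1)}$.

We consider two cases, with $c>0$ a small constant depending only on $q$.

**Case 1.** Two true features share at least $w$ objects, and the permitted moves are entrywise.

**Case 2.** One true feature contains another, and all $cw$-row moves are permitted.

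The following lemma identifies the bottleneck.

**Lemma 1.** *Assume (C1)–(C3) and either case. With probability tending to one, there are sets $\mathcal B\subset\mathcal B^+$ and a matrix $Z^\circ\notin\mathcal B$, with $Z^*\in\mathcal B$ and $\emptyset\notin\mathcal B$, such that:*

1. *if a permitted move leads from $Z\notin\mathcal B$ into $\mathcal B$, then $Z\in\mathcal B^+$ and $L(Z)\le L(Z^\circ)$;*
2. *$\Pi(\mathcal B^+)\le(p/s)^{-3cw}\,\Pi(Z^\circ)$;*
3. *$L(Z^*)\le w^nL(Z^\circ)$.*

**Remark 1.** The decoy $Z^\circ$ beats every entrance to $\mathcal B$ in likelihood and in prior mass at once. No increasing function of the likelihood can therefore favor the entrances.

In Case 1, the decoy removes $m$ shared objects from both features and gives them a new one. This multiplies the prior by roughly $(p/s)^m$, but costs only about $(n/2)\log m$ in log-likelihood. To return an object one entry at a time, the chain must pay a further constant multiple of $n$. At the same cost it could have increased $m$ by a constant *proportion*, which the prior prefers exponentially.

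Call a level *hot* if it has a temperature $T\ge n\log w/\{cw\log(p/s)\}$.

**Theorem 1.** *Assume (C1)–(C3) and either case. Then $\pi(Z^*)\to1$ in probability. With probability tending to one, the following hold simultaneously for all ladders and all samplers that use permitted moves, with arbitrary invariant kernels allowed at hot levels.*

*(a) Parallel tempering has mixing time $\tau\ge(p/s)^{cw}$.*

*(b) If level $N$ is hot and parallel tempering is in equilibrium, the expected number of passages in $t$ steps is at most $t\,(p/s)^{-cw}$.*

*(c) Start simulated tempering from $\emptyset$, at a level where this state has stationary probability $\omega$. It visits $Z^*$ within $t$ steps with probability at most $(t/\omega)(p/s)^{-cw}$.*

The bounds do not depend on the number of chains, and they do not improve with $n$. For large overlaps, they show that tempering attains no better an exponent, up to a constant, than guessing from the prior.

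**Corollary 1.** *In Theorem 1, suppose also that $K$ is bounded and $w\asymp s$. With probability tending to one, the smallest value of $\log\tau$ among these parallel tempering samplers is of order $s\log(p/s)$. This order is attained by proposing independent draws from the prior.*

The next theorem gives the exponent for every size of overlap, including none. It concerns the regime $s=O(\log p)$ emphasized by Li et al. (2019).

**Theorem 2.** *Assume (C1), with $K$ bounded, $s\to\infty$ and $s=O(\log p)$. Suppose that each feature has at least $as$ pure objects, for a fixed $a>0$. Let $\bar w\ge0$ be the largest number of objects shared by two features.*

*Consider simulated tempering with powers of the likelihood and entrywise moves at every level, started from $\emptyset$ in a state of stationary probability at least $1/p$. With probability tending to one:*

*(a) every such sampler has probability at most $1/p$ of visiting $Z^*$ within $p^{c(\bar w+\log s)}$ steps;*

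*(b) one such sampler, with temperatures $\infty$, $n/(2\log p)$ and $1$ and equal level probabilities, reaches $Z^*$ at temperature 1 within $p^{C(\bar w+\log s)}$ steps on average.*

**Remark 2.** Part (b) takes the normalizing constants as known. The term $\log s$ is the cost of starting a feature from nothing, and $\bar w$ is the cost of assembling an overlap. Simply dropping the hot chains is no general remedy. In Case 1, the untempered sampler started at $Z^\circ$ leaves it with probability at most $e^{-n/100}$ per step (Section S4).

## 4 Posterior Inference Based on Restarts

We now show that the obstruction lies in the samplers. The construction follows the sequential idea of Wood and Griffiths (2007), with a single particle and a particular order of the objects.

**Step 1 (Sorting).** Order the objects by $\hat\Sigma_{jj}$ rounded to the nearest integer, smallest first. Break ties by index.

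**Step 2 (One sweep).** Start from $\emptyset$ and visit the objects in this order. For object $j$, visit the existing columns in order of creation. Draw each entry with odds $m/(p-m)$ times the likelihood ratio, where $m$ is the current column size. Then open one new column for $j$, with odds $1/p$ times the likelihood ratio.

This is one Gibbs sweep at $T=1$ and $\alpha=1$, with at most one new column per object. Let $Q$ be the law of its output. The output determines all the decisions, so $Q(Z)$ is an explicit product.

**Step 3 (Correction).** Use $(Q+\Pi)/2$ as an independence proposal in a Metropolis–Hastings chain for $\pi$.

The chain preserves the exact posterior for every data set. The expected cost of a step is polynomial in $n$, $p$ and the size of the current state.

**Theorem 3.** *Suppose that $p\to\infty$, that every $q_j\le q$ for a fixed $q$, and that each feature has at least $w\to\infty$ pure objects. The number of features is arbitrary.*

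*(a) If $n\ge C\log p$, then $Q(Z^*)\to1$ in probability.*

*(b) If (C1) holds, then with probability tending to one the chain of Step 3 is within $(2/3)^t$ of $\pi$ in total variation after $t$ steps, from every initial state.*

## 5 Examples

We first justify the remark about (C2). Suppose that the $j$-th diagonal entry of $Z^*Z^{*T}$ equals 1. In every binary factorization, object $j$ then has exactly one feature, and that feature is the $j$-th column of $Z^*Z^{*T}$. Subtract its outer product and repeat. If this procedure exhausts the matrix, the factorization is unique. It does so whenever every feature has a pure object.

**Two overlapping features.** Let $A_1,A_2,A_3$ be disjoint sets of size $w\to\infty$, with $w=o(p)$. Take the features $A_1\cup A_2$ and $A_2\cup A_3$, and let $n\gg w^2(p+w\log p)$. Case 1 applies. The best entrywise parallel tempering sampler has mixing time $p^{\Theta(\log p)}$ if $w\asymp\log p$, and $\exp\{\Theta(\sqrt p\log p)\}$ if $w\asymp\sqrt p$. One sorted sweep finds both features.

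**A type and a subtype.** Take the features $A_1\cup A_2$ and $A_2$, with $|A_1|=|A_2|=3w$, and the same $w$ and $n$. The procedure above gives (C2), and Case 2 applies. Exact Gibbs updates of whole rows are therefore slow too, under every ladder. Yet rounding $\hat\Sigma-I$ and applying that procedure recovers $Z^*$ with probability tending to one.

## 6 Conclusion and Discussion

At the sample sizes where the IBP posterior is known to concentrate, one large overlap can prevent local tempered samplers from reaching it. Flattening the likelihood hands control to the prior, and the prior prefers to break overlaps into disjoint pieces. Under the conditions of Theorems 1 and 3, the same entrywise updates succeed from the empty matrix in one sorted sweep, but fail under simulated tempering whenever that starting state has inverse-polynomial probability and $w$ is large enough for $(p/s)^{cw}$ to be superpolynomial.

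Several questions remain open. Our bounds do not cover split–merge moves, unknown variances, or ladders that also change the prior. For the phylogenetic IBP the answer should depend on the tree, which can make an overlap cheap. We also do not know whether row updates suffice when features overlap without being nested.

# Supplementary Materials

We use two published results.

- The singular values of an $n\times p$ standard Gaussian matrix lie in $\sqrt n\pm(\sqrt p+t)$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2012, Corollary 5.35).
- If the target is at most $M$ times the proposal, an independence sampler is within $(1-1/M)^t$ of the target after $t$ steps, from any state (Mengersen and Tweedie, 1996, Theorem 2.1).

Put $\eta=\|\Sigma^{*-1/2}\hat\Sigma\,\Sigma^{*-1/2}-I\|$. Under (C1), the first result gives $\eta\le5\sqrt{p/n}$ with probability tending to one. Sections S1–S5 are deterministic on this event, where $\eta\Lambda\le5\epsilon_n\to0$. We take $n$ large throughout.

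## S1 Comparison of Likelihoods

Let
$$
h(x)=\log(1+x)-\frac x{1+x}=\int_0^x\frac{t\,dt}{(1+t)^2}.
$$
This function is increasing, $h(e^t)$ is convex in $t$, $h(1)>1/6$, and $h(x)\ge x^2/8$ on $[0,1]$.

For a binary matrix $Y$, let $G(Y)=\sum_ih(\lambda_i)$, summed over the nonzero eigenvalues of $Y^TY$. Then

$$
\operatorname{rank}Y\le6G(Y),\qquad \|Y\|_F^2\le14e^{G(Y)}. \tag{S1}
$$

Indeed, the nonzero eigenvalues of an integer symmetric matrix have a product of modulus at least 1. Jensen's inequality then gives the first bound. For the second, sum $\lambda_i\le e(e^{h(\lambda_i)}-1)+e-1$ and use $\sum_i(e^{h(\lambda_i)}-1)\le e^G-1$.

Define
$$
E(Z)=2\,\mathrm{KL}\{N(0,\Sigma^*)\,\|\,N(0,\Sigma_Z)\},\qquad \hat E(Z)=\frac2n\log\frac{L(Z^*)}{L(Z)} .
$$

**Lemma 2.** *Assume (C1). For every $Z$, with $\rho=\operatorname{rank}(\Sigma_Z-\Sigma^*)$,*
$$
\rho\le8\Lambda^2E,\qquad|\hat E-E|\le\eta\big(2E+\sqrt{2\rho E}\big)\le6\eta\Lambda E .
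$$
*If (C2) also holds, then $Z^*$ maximizes $L$, and $\pi(Z)\le\zeta\,\Pi(Z)$ for all $Z\ne Z^*$, where $\zeta=\exp\{-n/(64\Lambda^2)\}$.*

*Proof.* Let $B=\Sigma^{*1/2}\Sigma_Z^{-1}\Sigma^{*1/2}$, and let $b_1,\dots,b_\rho$ be its eigenvalues other than 1. Then $E=\sum_i\varphi(b_i)$, where $\varphi(b)=b-1-\log b$. Elementary calculus gives
$$
\varphi(b)\ge h(|1/b-1|),\qquad |b-1|\le2\varphi(b)+\sqrt{2\varphi(b)} .
$$

The matrix $\Sigma_Z-\Sigma^*=\Sigma^{*1/2}(B^{-1}-I)\Sigma^{*1/2}$ has integer entries. Comparing singular values gives $\prod_i|1/b_i-1|\ge\Lambda^{-\rho}$. By Jensen's inequality, $E\ge\rho\,h(1/\Lambda)\ge\rho/(8\Lambda^2)$.

Next, $\hat E-E=\operatorname{tr}\{(\hat\Sigma-\Sigma^*)(\Sigma_Z^{-1}-\Sigma^{*-1})\}$. Its modulus is at most $\eta\sum_i|b_i-1|$, and Cauchy–Schwarz gives the second claim.

Under (C2), every $Z\ne Z^*$ has $\rho\ge1$, so $\hat E\ge1/(16\Lambda^2)$. Thus $\pi(Z)\le\Pi(Z)e^{-n/(32\Lambda^2)}/\Pi(Z^*)$. Finally, (1) gives $\log\{1/\Pi(Z^*)\}\le3sK\log p=o(n/\Lambda^2)$. ∎

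## S2 Matrices Close to the Truth

Assume (C1)–(C3), and put $\theta=\log(p/s)$. These conditions imply $w\le s\le p/4$, $K\le p$, $w\le\Lambda$ and $\log p\le3\theta\log w$.

Deleting at most $w/(2q)$ rows of $Z^*$ leaves a Gram matrix $\succeq(w/2)I$, so its columns remain distinct and nonzero. Hence a matrix that agrees with $Z^*$ outside at most $w/(4q)$ rows can be written as
$$
Z=[\,Z^*+\Delta,\;Y\,],
$$
uniquely up to the order of the columns of $Y$. Here $\Delta$ has entries in $\{0,\pm1\}$ and $Y$ is binary. Call $(\Delta_j,Y_j)$ the *pattern* of row $j$, and let $J$ be the set of rows with nonzero pattern. Write $G=G(Y)$ and

$$
F=\operatorname{tr}\{\Delta^T(I+YY^T)^{-1}\Delta\}=\min_W\big\{\|\Delta+YW\|_F^2+\|W\|_F^2\big\}. \tag{S2}
$$

Neither $G$ nor $F$ increases when rows are deleted. Also, $F$ is a sum of nonnegative contributions from the columns of $\Delta$.

**Lemma 3.** *Fix $\kappa\in(0,1/2]$, and suppose that $|J|\le\kappa w/(6q)$.*

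*(a) If $\hat E\le1.5\log w$, then $\hat E\ge G+(1-\kappa)F-\kappa$.*

*(b) If $\Delta\le0$ entrywise and $G+F\le1.5\log w$, then $\hat E\le G+F+\kappa$.*

*Proof.* The coordinates outside $J$ have the same law under $Z$ and $Z^*$. Given them, the loadings of the $K$ true features are $N(\mu,V)$ in both models. Here $V=(I+Z^{*T}_{J^c}Z^*_{J^c})^{-1}$, $v:=\|V\|\le2/w$, and $\mu$ has covariance $I-V$.

Restrict all matrices to the rows in $J$, and set
$$
S=I+YY^T,\quad P=(Z^*+\Delta)V(Z^*+\Delta)^T,\quad S_1=S+P,\quad S_0=I+Z^*VZ^{*T}.
$$
The chain rule for the divergence gives
$$
E=\log\frac{\det S_1}{\det S_0}+\operatorname{tr}(S_1^{-1}S_0)-|J|+\operatorname{tr}\{S_1^{-1}\Delta(I-V)\Delta^T\}.
$$
Let $\gamma=vq|J|\le\kappa/3$, so that $\log\det S_0\le\operatorname{tr}(S_0-I)\le\gamma$.

For (a), monotonicity of $h$ gives $\log\det S_1+\operatorname{tr}S_1^{-1}-|J|\ge G$. Also $\operatorname{tr}(S^{-1}P)\le2\gamma+2vF$, so $S_1\preceq(1+2\gamma+2vF)S$. Therefore
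$$
E\ge G-\gamma+\frac{(1-v)F}{1+2\gamma+2vF}.
$$
Lemma 2 gives $E\le2\log w$. The fraction increases with $F$, which forces $F\le\sqrt w$. Hence $vF=o(1)$, and $E\ge G+(1-\kappa)F-\kappa/3$.

For (b), we have $\operatorname{tr}P\le\gamma$ and $S_1\succeq S$. The formula for $E$ then gives $E\le G+F+2\gamma$.

In both cases $E\le2\log w$ and $\operatorname{rank}(\Sigma_Z-\Sigma^*)\le2|J|\le w$. By Lemma 2, $|\hat E-E|\le\eta w=o(1)$. ∎

A *block* is the set of all rows having a given pattern $(d,y)$ with $y\ne0$. Let $m$ be its size, $g\le q$ the number of entries $-1$ in $d$, and $r\ge1$ the number of ones in $y$. The *saving* of the block is $m(g-r)_+$.

**Lemma 4.** *If $G+F/2\le t$ and $t\ge1$, then $|J|\le16e^t$. All but at most $Cte^{t/2}$ rows of $J$ lie in one block, possibly empty.*

*Proof.* By (S1), at most $14e^t$ rows have $Y_j\ne0$. By (S2), at most $F\le2t$ other rows lie in $J$. This proves the first claim.

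Two distinct nonzero binary rows have Gram determinant at least 1. The number of such pairs of rows in $Y$ is thus at most $\sum_{i<i'}\lambda_i\lambda_{i'}$. Order the eigenvalues decreasingly. Since $h(x)\ge\log(1+x)-1$, we have $\lambda_1\lambda_2\le e^{t+2}$. With (S1), the number of pairs is at most $18t^2e^{t+2}$.

Let $y$ be the most frequent nonzero row of $Y$, and suppose that $k$ nonzero rows differ from it. Every nonzero row then differs from at least $k$ others. There are at least $k^2/2$ pairs, so $k\le Cte^{t/2}$.

Finally, take the minimizer $W$ in (S2). At most one integer vector lies at distance less than $1/2$ from $-W^Ty$. Hence all but at most $4F$ of the rows with $Y_j=y$ have the same $\Delta_j$. ∎

**Lemma 5.** *Suppose that a block has $g>r$ and that $J$ contains a row outside it. For $\kappa\in(0,1/2]$, uniformly as $m\to\infty$,*
$$
G+(1-\kappa)F\ge\log\{m(g-r)\}+1.06-\kappa q-o(1).
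$$

*Proof.* Keep only the block and one other row of $J$, with pattern $(d',y')$.

For the block alone, $G=h(rm)\ge\log(rm)-1$, and column $k$ contributes $d_k^2m/(1+rm)$ to $F$. With $x=g/r-1>0$, the block alone gives at least
$$
\log(rm)-1+\frac gr-\kappa q-o(1)=\log\{m(g-r)\}+x-\log x-\kappa q-o(1).
$$
Since $x-\log x\ge1$, it remains to show that the extra row adds at least $0.06$.

Suppose that $y'\notin\{0,y\}$. Put $i=y^Ty'$ and $\psi=\|y'\|^2-i^2/r$. If $i=0$ or $i=r$, then $\psi\ge1$. Otherwise $\psi\ge i(1-i/r)\ge1/2$. The two nonzero eigenvalues of $myy^T+y'y'^T$ have product $mr\psi$ and sum at most $mr+r+\psi$. The larger is at least $rm$, and the smaller is at least $1/2-o(1)$. So $G$ increases by at least $h(1/2)-o(1)>0.06$.

If $y'=0$, then $F$ increases by $\|d'\|^2\ge1$.

If $y'=y$, choose $k$ with $d'_k\ne d_k$, and put $m'=m+1/r$. Completing the square in (S2) shows that the contribution of column $k$ increases by
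$$
\frac{m'}{m'+1}\Big(d'_k-\frac m{m'}d_k\Big)^2\ge1-o(1).
$$
In the last two cases the factor $1-\kappa\ge1/2$ leaves more than $0.06$. ∎

Let $\mathcal A_U$ be the set of matrices that agree with $Z^*$ outside $U$.

**Lemma 6.** *If $|U|\le w/(4q)$, then $\Pi(Z^*\mid\mathcal A_U)\ge\prod_{j\in U}e^{-2q-1}(w/2p)^{q_j}$.*

*Proof.* Reveal the rows of $U$ one at a time. Suppose that $t\ge p/2$ rows are known and correct, with column sizes $m'_k\in[w/2,s]$. The next object takes feature $k$ with probability $m'_k/(t+1)\le1/2$, independently over $k$.

It takes all its true features with probability at least $(w/2p)^{q_j}$. It declines the others with probability at least $e^{-2q}$, because $\sum_km'_k\le qt$. Given the known rows, $\alpha$ is Gamma with shape $K+1$ and rate $H_t+1$. By Jensen's inequality, no new feature appears with probability at least
$$
\exp\Big\{-\frac{K+1}{(H_t+1)(t+1)}\Big\}\ge e^{-1}. \qquad ∎
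$$

## S3 Proof of Lemma 1

### Case 1

**The decoy.** Set
$$
\kappa=\frac1{100(q+2)},\qquad \delta=\frac{\kappa}{400q},\qquad u=\lfloor\delta w\rfloor,\qquad u'=\lceil1.02u\rceil .
$$
Choose $u'$ objects shared by two features. Form $Z^\circ$ by removing them from both features and giving them one new feature. For this matrix $G=h(u')$ and $F=2u'/(1+u')$. Lemma 3(b) gives

$$
\hat E(Z^\circ)\le\log u'+1+\kappa+o(1)\le\log u+1.02+\kappa. \tag{S3}
$$

This proves claim 3.

Let $\mathcal B$ consist of the matrices $Z$ such that

- $Z$ agrees with $Z^*$ outside at most $50u$ rows;
- $\hat E(Z)<\hat E(Z^\circ)$;
- every block of $Z$ has saving less than $u$.

Let $\mathcal B^+$ consist of the matrices that agree with a member of $\mathcal B$ outside at most three rows. Then $Z^*\in\mathcal B$ and $Z^\circ,\emptyset\notin\mathcal B$. Since $50u+3\le\kappa w/(6q)$, Lemma 3 applies throughout $\mathcal B^+$.

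**Claim 1.** Let $Z\in\mathcal B^+$ satisfy $\hat E(Z)<\hat E(Z^\circ)$. Lemma 3(a) and (S3) give $G+F/2\le\log u+1.1$. Lemma 4 then gives $|J|\le50u$. Moreover:

$(*)$ If such a $Z$ has a block with saving at least $u-3q$, then $J$ equals that block.

Otherwise Lemmas 3 and 5 would give $\hat E(Z)\ge\log u+1.06-\kappa(q+1)-o(1)$, which contradicts (S3).

Now let an entrywise move lead from $Z\notin\mathcal B$ to $Z'\in\mathcal B$. Then $Z\in\mathcal B^+$. Suppose, for a contradiction, that $\hat E(Z)<\hat E(Z^\circ)$. The only way for $Z$ to lie outside $\mathcal B$ is to have a block $(d,y)$ with saving at least $u$.

The move touches at most three rows, so this block survives in $Z'$ with saving at least $u-3q$. By $(*)$, every row of either matrix has pattern $0$ or $(d,y)$. Since $Z\ne Z'$, some row switches between these patterns. This changes at least $g+r\ge3$ entries, all in columns with several ones before and after the move. No entrywise move does this.

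**Claim 2.** By Lemma 4, each member of $\mathcal B^+$ lies in an event $\mathcal A(I,R,D,r)$ of the following form. The sets of rows $I$ and $R$ are disjoint, and $D$ is a set of $g\le q$ true features possessed by all objects in $I$. The event requires that

- $Z$ agrees with $Z^*$ outside $I\cup R$;
- the objects in $I$ keep all their true features outside $D$;
- at least $r$ columns equal the indicator of $I$ once the rows in $R$ are deleted.

The parameters satisfy
$$
|R|\le C\sqrt w\log w,\qquad m=|I|\le50u,\qquad 1\le r\le q,\qquad m(g-r)_+\le u .
$$
If a block has $r>q$, we have replaced $r$ by $q$, which does not alter its saving. If $I$ is empty, the event is just $\mathcal A_R$.

Let $I$ be nonempty, and condition on $\mathcal A_{I\cup R}$. Each required membership has successive conditional probability at most $2s/p$. Given $\alpha$, the number of new columns of the required kind is an independent Poisson variable with mean at most $\alpha/\binom{p-|R|}m$. The conditional $r$-th moment of $\alpha$ is at most $(2p)^r$. Hence
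$$
\Pi\{\mathcal A(I,R,D,r)\mid\mathcal A_{I\cup R}\}\le(2p)^r\binom{p-|R|}m^{-r}\prod_{j\in I}(2s/p)^{q_j-g}.
$$
Dividing by the bound in Lemma 6 gives
$$
\frac{\Pi\{\mathcal A(I,R,D,r)\}}{\Pi(Z^*)}\le p^{C(|R|+1)}\Big(\frac{2s}w\Big)^{Cm}\Big(\frac p{2s}\Big)^{gm}\binom{p-|R|}m^{-r}.
$$

If $g\ge1$, there are at most $p^q\binom sm$ choices of $(D,I)$. Both $\binom sm/\binom{p-|R|}m$ and $1/\binom{p-|R|}m$ are at most $(2s/p)^m$. If $g=0$, the $\binom{p-|R|}m$ choices of $I$ cancel one binomial factor. In either case, summing the last two factors over these choices gives at most $p^q(p/s)^{m(g-r)_+}$.

Summing also over $R$, $m$, $g$ and $r$ yields

$$
\log\frac{\Pi(\mathcal B^+)}{\Pi(Z^*)}\le u\theta+Cu\log\frac{2s}w+C\sqrt w\,\log w\,\log p. \tag{S4}
$$

For the decoy, note that $\nu_{m-1}/\nu_m=(p-m+1)/(m-1)\ge p/(2s)$ for $2\le m\le s$. Also $\nu_{u'}\ge p^{-1}(u'/ep)^{u'}$. By (1),

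$$
\log\frac{\Pi(Z^\circ)}{\Pi(Z^*)}\ge u'\log\Big\{\Big(\frac p{2s}\Big)^2\frac{u'}{ep}\Big\}-2\log p\ge1.02u\theta-Cu\log\frac{2s}w-2\log p. \tag{S5}
$$

The constants in (S4) and (S5) depend only on $q$. The terms containing $\log p$ are $o(w\theta)$, and $\log(2s/w)\le\theta/C_0$. For $C_0$ large enough, $\Pi(\mathcal B^+)\le e^{-0.01u\theta}\,\Pi(Z^\circ)$. This proves claim 2.

### Case 2

Suppose that feature $l$ is contained in feature $k$. Form $Z^\circ$ by replacing the column $z^*_k$ with $z^*_k-z^*_l$. Then $Z^*=Z^\circ U$, where $U$ is the identity matrix with one additional off-diagonal 1. By the data processing inequality,
$$
E(Z^\circ)\le2\,\mathrm{KL}\{N(0,UU^T)\,\|\,N(0,I)\}=1 .
$$
Lemma 2 gives $0<\hat E(Z^\circ)\le2$, which proves claim 3. Since $m_l\ge w$,
$$
\Pi(Z^\circ)/\Pi(Z^*)\ge(p/2s)^{m_l}\ge e^{w\theta/2}.
$$

Let $\mathcal B$ consist of the matrices with $\hat E(Z)<\hat E(Z^\circ)$ that agree with $Z^*$ outside at most 200 rows. For a small constant $\delta$, put $u=\lfloor\delta w\rfloor$ and $\mathcal B^+=\bigcup_{|R|=u}\mathcal A_R$. Take $c\le\delta/2$.

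Any matrix one permitted move from $\mathcal B$ lies in $\mathcal B^+$. If it has $\hat E<\hat E(Z^\circ)$, then Lemma 3 with $\kappa=1/2$ and Lemma 4 give $|J|\le16e^{2.5}<200$. So it lies in $\mathcal B$, and claim 1 follows.

By Lemma 6 and $\log(p/w)\le2\theta$,
$$
\log\frac{\Pi(\mathcal B^+)}{\Pi(Z^*)}\le u\log\frac{ep}u+qu\log\frac{Cp}w\le C\delta\log(1/\delta)\,w\theta\le\frac{w\theta}4
$$
for $\delta$ small enough. This proves claim 2. ∎

## S4 Proofs of Theorem 1, Corollary 1 and Remark 2

Lemma 2 gives $\pi(Z^*)\ge1-\zeta\to1$. Put $\varepsilon=(p/s)^{-2cw}$. By (C1), $\zeta\le\varepsilon$.

Draw $Z$ from $\pi_i$ and apply one update at level $i$. Let $\Phi_i$ be the probability that the state starts outside $\mathcal B$ and ends inside. We claim that

$$
\Phi_i\le\varepsilon\,\pi_i(Z^\circ)\le\varepsilon\,\pi_i(\mathcal B^c). \tag{S6}
$$

For permitted moves, claim 1 of Lemma 1 and monotonicity of $f_i$ give $\Phi_i\le\pi_i(Z^\circ)\Pi(\mathcal B^+)/\Pi(Z^\circ)$. Now apply claim 2.

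At a hot level, invariance gives $\Phi_i\le\pi_i(\mathcal B)$. Since $Z^*$ maximizes $L$, claims 2 and 3 give
$$
\pi_i(\mathcal B)\le\pi_i(Z^\circ)\,w^{n/T_i}(p/s)^{-3cw}\le\varepsilon\,\pi_i(Z^\circ).
$$

**(a)** Start from the product of the laws $\pi_i(\cdot\mid\mathcal B^c)$, and kill the process when a chain enters $\mathcal B$. By invariance, the law of the killed process is always bounded by this initial law. Permutations never kill it. By (S6), an update kills it with probability at most $\varepsilon$.

For each $t$, there is thus an initial state from which chain 1 equals $Z^*$ at time $t$ with probability at most $t\varepsilon$. Hence $\tau\ge1/(2\varepsilon)\ge(p/s)^{cw}$.

**(b)** A passage must start inside $\mathcal B$, or end outside $\mathcal B$, or include an entry into $\mathcal B$. The expected number of passages is therefore at most
$$
(t+1)\{\pi_N(\mathcal B)+\pi(\mathcal B^c)\}+t\varepsilon\le5t\varepsilon\le t(p/s)^{-cw}.
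$$

**(c)** At every time, the law of the state is at most $1/\omega$ times the stationary law. Each step thus enters $\mathcal B$ with probability at most $\sum_i\omega_i\Phi_i/\omega\le\varepsilon/\omega$. ∎

*Proof of Corollary 1.* The lower bound is part (a). For the upper bound, use two chains. Redraw the one at $T=\infty$ from $\Pi$, then propose a swap. This is an independence sampler, and $\pi\le\Pi/\Pi(Z^*)$ because $Z^*$ maximizes $L$. So $\tau\le C/\Pi(Z^*)$. For bounded $K$, (1) and $\nu_{m_k}\ge p^{-1}(s/ep)^s$ give $\log\{1/\Pi(Z^*)\}\le Cs\theta$. ∎

*Proof of the last claim in Remark 2.* An entrywise move from $Z^\circ$ cannot switch a row between pattern 0 and the pattern of its block. Any other matrix reached therefore has a block with saving at least $u'-3$ and a further row in $J$. By Lemmas 3 and 5 and the first inequality in (S3), its $\hat E$ exceeds $\hat E(Z^\circ)$ by at least $0.04$.

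By invariance, the exit probability is at most the posterior mass of these matrices divided by $\pi(Z^\circ)$. This is at most $e^{-0.02n}/\Pi(Z^\circ)$, and $\Pi(Z^\circ)\ge\Pi(Z^*)=e^{-o(n)}$. ∎

## S5 Proof of Theorem 2

**Bounds on the likelihood.** Let $\Gamma(Z)=(2/n)\log\{L(Z)/L(\emptyset)\}$. At temperature $T$, the target is $\Pi(Z)e^{b\Gamma(Z)}/\mathcal Z_b$, where $b=n/(2T)$ and $\mathcal Z_b$ is the normalizing constant. Direct calculation gives
$$
\Gamma(Z)=\operatorname{tr}\{Z^{*T}(I-\Sigma_Z^{-1})Z^*\}-G(Z)+\operatorname{tr}\{(\hat\Sigma-\Sigma^*)(I-\Sigma_Z^{-1})\}.
$$
The last term has modulus at most $\eta\Lambda\operatorname{rank}Z\le G(Z)/2$, by (S1).

Suppose that $Z$ keeps $t$ of the $M$ ones of $Z^*$ and has no others. Taking $W=I$ in the variational formula gives $\operatorname{tr}(Z^{*T}\Sigma_Z^{-1}Z^*)\le M-t+K$. Also $G(Z)\le K\log(1+Ks)$. Hence

$$
\Gamma(Z)\ge t-C\log s,\qquad\Pi(Z)\ge p^{-t-1}. \tag{S7}
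$$

For general $Z$, let $P_Z$ be the orthogonal projection onto its column space. Call object $j$ *heavy* if $(P_Z)_{jj}>s^{-4}$. There are at most $s^4\operatorname{rank}Z$ heavy objects. Call an object *active* if it has a true feature, and let $\chi(Z)\le Ks$ count the heavy active objects.

If true feature $k$ has $\chi_k$ heavy objects, the triangle inequality gives
$$
\|P_Zz_k^*\|^2\le(\sqrt{\chi_k}+1/s)^2\le\chi_k+3 .
$$
Also $\sum_k\chi_k\le\chi(Z)+K^2\bar w$ and $I-\Sigma_Z^{-1}\preceq P_Z$. Therefore

$$
\Gamma(Z)\le\chi(Z)+K^2\bar w+3K-G(Z)/2. \tag{S8}
$$

The prior is exchangeable. Given the rank and the number of heavy objects, the heavy set is thus uniformly distributed.

**Part (a).** If $K^2\bar w>(\log s)/32$, apply Theorem 1(c) with $w=\min(\bar w,as)$. Its conditions hold, $w\asymp\bar w+\log s$, and $\theta\sim\log p$. This gives the claim.

Otherwise, put $\mathcal B=\{Z:\Gamma(Z)>\sqrt s\}$. It contains $Z^*$ but not $\emptyset$. Let $\mathcal B^+$ consist of the matrices that agree with a member of $\mathcal B$ outside three rows.

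For $Z\in\mathcal B$, the inequality $I-\Sigma_Z^{-1}\preceq ZZ^T$ gives $\sqrt s\le K\|Z\|_F^4$. By (S1), $G(Z)\ge(\log s)/4-C$. Then (S8) and (S1) imply
$$
\chi(Z)\ge\sqrt s+(\log s)/16,\qquad\operatorname{rank}Z\le Cs .
$$

Deleting other rows cannot decrease $(P_Z)_{jj}=\max_y(Zy)_j^2/\|Zy\|^2$. So each member of $\mathcal B^+$, after deletion of some three rows, has rank at most $Cs$ and at least $x=\sqrt s+(\log s)/16-3$ heavy active objects. Exchangeability of the remaining rows and a union bound give
$$
\Pi(\mathcal B^+)\le p^3(Cs^6/p)^x\le p^{4-x},
$$
since $\sqrt s\log s=o(\log p)$.

Next put $\beta=\sqrt s/(M-C\log s)\in(0,1)$, with the constant of (S7). As $M\asymp s$, we have $\beta(M+1)=\sqrt s+o(1)$. For every $b\ge0$,
$$
\mathcal Z_b\ge\Pi(\emptyset)^{1-\beta}\big\{\Pi(Z^*)e^{b\Gamma(Z^*)}\big\}^\beta\ge p^{-\sqrt s-2}e^{b\sqrt s}.
$$
At every temperature, the stationary probability of an entry into $\mathcal B$ is therefore at most
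$$
e^{b\sqrt s}\,\Pi(\mathcal B^+)/\mathcal Z_b\le p^{9-(\log s)/16}.
$$
The argument for Theorem 1(c) now proves (a), because $\bar w\le\log s$ and $s\to\infty$.

**Part (b).** Take $b=\log p$. Given that $\operatorname{rank}Z=\rho$, a fixed set of $k$ objects is heavy with probability at most $(\rho s^4/p)^k$. Expanding $\prod_{j\text{ active}}(1+p\,\mathbf 1\{j\text{ heavy}\})$ shows that $p^{\chi(Z)}$ has conditional mean at most $(1+\rho s^4)^{Ks}$. By (S8) and (S1),
$$
\mathcal Z_b\le p^{K^2\bar w+3K}\max_{\rho\ge0}\,(1+\rho s^4)^{Ks}p^{-\rho/12}\le p^{K^2\bar w+3K}s^{Cs}\le p^{C(\bar w+\log s)}.
$$
By (S7), every matrix formed from some of the ones of $Z^*$ has probability at least $p^{-C(\bar w+\log s)}$ at this temperature.

Consider the following sampler. With probability $1/2$, it proposes a uniformly chosen level. Otherwise it proposes to flip a uniformly chosen entry of $Z$, padded with one zero column. It accepts by the Metropolis–Hastings rule. Let $\mu$ be its stationary law and $\mathsf P$ its kernel. It is irreducible, and the state $\emptyset$ at $T=\infty$ has probability $1/\{3(H_p+1)\}\ge1/p$.

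From that state, move to the middle temperature, insert the ones of $Z^*$ one at a time, and move to $T=1$. This path has at most $Ks+2$ steps. Consecutive states $x,y$ satisfy
$$
\mu(y)\mathsf P(y,x)\ge\frac{\min\{\mu(x),\mu(y)\}}{2p(K+1)}\ge p^{-C(\bar w+\log s)}.
$$
The mean return time to $y$ is $1/\mu(y)$. So the mean time from $x$ to $y$ is at most $1/\{\mu(y)\mathsf P(y,x)\}$. Summing along the path proves (b). ∎

## S6 Proof of Theorem 3

**Part (a).** Each $\hat\Sigma_{jj}$ is distributed as $(1+q_j)\chi^2_n/n$. For $n\ge C\log p$, all of them round correctly with probability tending to one. The order is then the deterministic order by $q_j$ and index. We follow the sweep in this order, assuming that all earlier decisions were correct.

At object $j$, describe a candidate row by its entries $y$ in the existing columns and by the number $o\in\{0,1\}$ of new columns. Let $(y^*,o^*)$ be the true row. Given the earlier objects, the existing loadings are $N(\mu,V)$, and $\mu$ has covariance $I-V$.

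The candidate predicts coordinate $j$ with mean $y^T\mu$ and variance $v=1+y^TVy+o$. Write $v^*$ for the value of $v$ at the true row. Under the truth, the prediction error is a centered Gaussian with variance
$$
\sigma^2=v^*+(y-y^*)^T(I-V)(y-y^*).
$$
Up to a term common to all candidates, $-(2/n)\log L$ equals $\log v+(\sigma^2/v)\chi^2_n/n$. Call $\log v+\sigma^2/v$ the *score*. We check that each correct decision wins by at least $0.07$.

*Objects with no feature.* These come first, when no column exists. The score is 1, and opening a column raises it by $h(1)>0.19$.

*Pure objects.* Here $V$ is diagonal, with entries $V_k\in(0,1/2]$. Before the object takes its own feature, its score is 2. Taking a wrong feature $k$ gives
$$
\log(1+V_k)+\frac{3-V_k}{1+V_k}\ge\log\frac32+\frac53>2.07 .
$$
Taking its own feature, existing or new, gives $1+\log v^*\le1+\log2$.

After it takes an existing feature, $v^*\le3/2$. Taking another feature $k$ then raises the score by
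$$
\log\Big(1+\frac{V_k}{v^*}\Big)+\frac{1-2V_k}{v^*+V_k}\ge0.15,
$$
as one sees by separating $V_k\le1/4$ from $V_k>1/4$. Opening a column raises the score by $h(1/v^*)>0.11$.

*Objects with several features.* All features now exist, and $\|V\|\le1/w$. The candidates compared have at most $q+1$ ones, so for $o=0$ their score is $1+\|y-y^*\|^2+o(1)$. Each entry is thus decided with margin $1-o(1)$. Opening a column afterwards raises the score by $h(1)-o(1)$.

There are at most $p(p+1)$ decisions, and every candidate compared has $\sigma^2\le2q+3$. For $n\ge C\log p$, chi-square tail bounds put all empirical scores within $0.01$ of their means with probability tending to one.

Each correct decision then has likelihood ratio at least $e^{n/40}$, against prior odds of at most $p$. Hence $1-Q(Z^*)\le2p^3e^{-n/40}\to0$.

**Part (b).** Condition (C1) implies $n\gg\log p$, and the pure objects give (C2). With probability tending to one, $Q(Z^*)\ge2/3$, and Lemma 2 gives $\pi(Z)\le\zeta\,\Pi(Z)\le\Pi(Z)$ for every $Z\ne Z^*$. Therefore $\pi\le3\cdot(Q+\Pi)/2$ everywhere. The bound for independence samplers completes the proof. ∎
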